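\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\overline{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Response Spectra and Higher Contact\\
in Volume-Sampled Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of volume-sampled least squares can be shared
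among orthogonal residual directions. Suppose $s$ of $m$ rows are selected
in dimension $d$, and put $\alpha_j=\binom{m-s}{j}/\binom{m-d}{j}$. The risk
of a normalized query is a quadratic form in the residual. We prove that its
spectrum is weakly majorized by $(\alpha_1,\alpha_2,\ldots)$. Every extreme
spectrum allowed by this condition is a limit of attainable ones, and for
$m<2d$ so is every allowed spectrum. Hence the sharp covariance ceiling for a
residual matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ is
$\sum_j\alpha_j\sigma_j^2$. The proof writes the sampling error as the
conditional mean of a random matrix whose rank is bounded by a hypergeometric
variable. Its exact remainder classifies equality: the contact spaces of
orders $1,\ldots,m-s$ are mutually orthogonal, and contact above order one
forces the design to split as a direct sum. For one response, the same
coupling gives the sharp ceiling for every convex loss of a low-rank query,
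and no unbiased subset law has a smaller ceiling. The upper bounds hold on
all full-column-rank designs.
\end{abstract}

\section{Introduction}

Fix a design and a query, draw $s$ rows by ordinary volume sampling, and fit
unweighted least squares. The expected excess query loss is a quadratic form
on the residual space, which has dimension $n=m-d$. Rhee, Byun, and
Seo~\cite{rbs} show that the largest eigenvalue of the normalized form is at
most $(m-s)/n$, and they classify equality. We ask about the other
eigenvalues. If one residual is as bad as possible, how bad can a second,
orthogonal residual be? Which spectra can occur at all?

The answer is a majorization law. Let
\[
 \alpha_j=\frac{(m-s)(m-s-1)\cdots(m-s-j+1)}{n(n-1)\cdots(n-j+1)}.
\]
On every design, the eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ of the
form satisfy
\begin{equation}
 \lambda_1+\cdots+\lambda_h\le\alpha_1+\cdots+\alpha_h
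 \qquad(1\le h\le n).
 \label{eq:intro}
\end{equation}
Together with nonnegativity, these inequalities describe exactly the closed
convex hull of the attainable spectra. The inequality for $h=1$ is the
ceiling of~\cite{rbs}. The one for $h=n$ is the inverse-Gram bound of
Derezi\'nski and Warmuth~\cite{dw}.

\paragraph{From omission to erasure.}
Take $h$ orthonormal residuals. Let $F_S$ be their matrix of whitened
coefficient errors, and let $I_h-\Theta$ be the Gram matrix of their
residuals after refitting on $S$. Thus $\Theta$ records the residual energy
that the sample does not see. We prove the self-normalized bound
\[
 \E\bigl[F_S\,\Theta^{+}F_S^\top\bigr]
 \preceq(\alpha_1+\cdots+\alpha_h)I_d .
\]
To do so, we declare each eigenvector of $\Theta$ erased with probability
equal to its eigenvalue. Whatever the design, the number of erased directions
is hypergeometric. Conditional on that number, the reweighted error obeys the
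moment bound of a pool with only $h$ redundant rows.

\paragraph{Main results.}
The coupling has three uses. First, it proves~\eqref{eq:intro}, and an
explicit family supplies the converse. This gives the exact worst-case
covariance for every prescribed multi-output residual spectrum. It also gives
the exact worst-case error of low-rank reconstruction from an oversampled
volume sample. Second, the remainder identifies every equality case
of~\eqref{eq:intro} with $d<s<m$ and $h\le m-s$. Order one is governed by
parallel classes of complement rows, and order $h\ge2$ by direct summands
with $h$ redundant rows. Third, for one response the coupling is a
convex-order comparison, so it bounds losses other than the square. For
example, the worst mean absolute error of a unit query is $\alpha_1$, whereas
the covariance ceiling gives only $\sqrt{\alpha_1}$.

\paragraph{Scope and organization.}
There is no model for the responses, and the erasures are auxiliary variables
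used only in proofs. Section~\ref{sec:setup} collects determinant identities.
Section~\ref{sec:coupling} constructs the coupling, and
Section~\ref{sec:spectra} derives the majorization law and its converse.
Section~\ref{sec:contact} classifies contact. Section~\ref{sec:convex} treats
convex losses.

\subsection{Relation to prior work}

The size-$s$ law was studied by Avron and Boutsidis~\cite{ab}. Unbiasedness,
the inverse-Gram formula, and the loss factor $d+1$ at $s=d$ are
in~\cite{dw}; see~\cite{ko,ekn} for recent accounts. The closest work
is~\cite{rbs}. We use its complement coordinates and its response form
\cite[Lemma~6.4]{rbs}. The case $h=1$ of our results recovers its envelope
and its contact classification \cite[Theorems~2.2 and~4.2]{rbs}. For several
outputs, \cite[Proposition~6.9]{rbs} gives a gap below the single-response
ceiling. That gap depends on the design and can vanish as leverages approach
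one.

The two known cases of~\eqref{eq:intro} bound its left side by
$\min\{h\alpha_1,(m-s)/(s-d+1)\}$. This has the right order of magnitude, but
for $s>d$ it exceeds the sharp value whenever $2\le h<m-s$. Our extremal
designs place small rows below an identity block, as does the lower-bound
example in~\cite{dwh}. Separating the scales of those rows produces the whole
sequence $\alpha_j$. Ridge sampling~\cite{rhee} and minimax experimental
design~\cite{dcmw} allow other estimators. Unweighted fits under laws that
need not be unbiased are studied in~\cite{gm,borodow}.

Two earlier ideas shaped the proof. Replacing eigenvalues by independent
Bernoulli variables is the mixture representation of determinantal
processes~\cite{hkpv}; we combine it with inverse-probability weighting.
Also, a coefficient error is half the score of the volume law when a feature
column is rotated toward the residual. In that reading, the case $h=1$
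parallels the information bound of Braunstein and Caves~\cite{bc}, and the
sum over directions parallels the tradeoff of Gill and Massar~\cite{gill}. No
result from quantum estimation is used below.

\section{Supported volume sampling in complement coordinates}
\label{sec:setup}

Let $X\in\R^{m\times d}$ have full column rank, let $d\le s<m$, and write
\[
 n=m-d,\qquad r=s-d,\qquad k=m-s=n-r .
\]
Put $G=X^\top X$ and $A=XG^{-1/2}$. Let $N\in\R^{m\times n}$ have orthonormal
columns spanning $\ker A^\top$, with rows $n_i^\top$. Set
$P=NN^\top=I_m-AA^\top$. An index set as a subscript selects rows, except
that $P_T$ and $Q_T$ denote principal submatrices. A superscript $+$ denotes
the pseudoinverse.

Ordinary volume sampling draws an $s$-set $S$ with probability
$\det(K_S)/\binom nk$, where $K_S=A_S^\top A_S$. We call $S$, and its
complement $T$, \emph{supported} when this probability is positive. For a
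fixed response matrix $Y$, let $W^*$ and $W_S$ be the full and selected
least-squares fits, and let $E=Y-XW^*$. On supported sets,
$G^{1/2}(W_S-W^*)=K_S^{-1}A_S^\top E_S$. The whitened covariance, summed over
outputs, is
\[
 \M(E)=\E\bigl[K_S^{-1}A_S^\top E_SE_S^\top A_SK_S^{-1}\bigr].
\]
It is linear in $EE^\top$. A \emph{query} is a matrix $\Xi\succeq0$ with
$\tr\Xi=1$. Its \emph{response form} is the $n\times n$ matrix
$H_\Xi\succeq0$ defined by
\[
 \zeta^\top H_\Xi\,\zeta=\tr\bigl(\Xi\,\M(N\zeta)\bigr)
 \qquad(\zeta\in\R^n).
\]
For $1\le j,h\le n$, define
\begin{equation}
 \alpha_j=\frac{\binom kj}{\binom nj}=\frac{\binom{n-j}{r}}{\binom nr},
 \qquad
 \Lambda_h=\sum_{j=1}^h\alpha_j
 =\frac{\binom n{r+1}-\binom{n-h}{r+1}}{\binom nr}.
 \label{eq:alpha}
\end{equation}
The last equality telescopes by Pascal's rule. Out-of-range binomial
coefficients are zero. The $\alpha_j$ are nonincreasing and vanish for $j>k$.
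We abbreviate $\alpha=\alpha_1=k/n$.

\subsection{Residual frames}

A \emph{residual frame} is a matrix $Z\in\R^{m\times h}$ with $Z^\top Z=I_h$
and $A^\top Z=0$. When a frame is fixed, we take it to be the first $h$
columns of $N$. We then write $\cZ\subseteq\R^n$ for the span of the first
$h$ coordinate vectors.

For any index set $T$, let $\spn T$ be the span of $\{n_i:i\in T\}$, and let
$\Pi_T$ be the orthogonal projection onto it. Let $\Theta_T$ be the leading
$h\times h$ block of $\Pi_T$. Then
\begin{equation}
 0\preceq\Theta_T\preceq I_h,\qquad
 \det\Theta_T=1\iff\Theta_T=I_h\iff\cZ\subseteq\spn T .
 \label{eq:theta}
\end{equation}
For supported $S$, put $F_S=K_S^{-1}A_S^\top Z_S$, so that
$\M(Z)=\E[F_SF_S^\top]$.

\begin{lemma}[Omitted-row formulas]
\label{lem:omit}
For complementary $S$ and $T$, $\det K_S=\det P_T$. If $S$ is supported, then
\begin{equation}
 \begin{bmatrix}A_T&Z_T\end{bmatrix}^\top P_T^{-1}
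 \begin{bmatrix}A_T&Z_T\end{bmatrix}
 =\begin{bmatrix}K_S^{-1}-I_d&-F_S\\-F_S^\top&\Theta_T\end{bmatrix},
 \label{eq:block}
\end{equation}
and $I_h-\Theta_T$ is the Gram matrix of $Z_S-A_SF_S$. Moreover,
$\ker\Theta_T\subseteq\ker F_S$ and
\[
 \Omega_S:=K_S^{-1}-I_d-F_S\Theta_T^+F_S^\top\succeq0 .
\]
\end{lemma}

\begin{proof}
We have $K_S=I_d-A_T^\top A_T$ and $P_T=I_k-A_TA_T^\top$. So the determinants
agree, and on supported sets
\[
 A_T^\top P_T^{-1}=K_S^{-1}A_T^\top,\qquad
 P_T^{-1}=I_k+A_TK_S^{-1}A_T^\top .
\]
The first formula and $A_T^\top Z_T=-A_S^\top Z_S$ give the top blocks
of~\eqref{eq:block}. The lower right block follows from
$\Pi_T=N_T^\top P_T^{-1}N_T$. The second formula gives
$\Theta_T=I_h-Z_S^\top Z_S+Z_S^\top A_SK_S^{-1}A_S^\top Z_S$, which is the
Gram statement. The last two claims are the Schur-complement conditions for
the positive semidefinite matrix~\eqref{eq:block}.
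\end{proof}

\subsection{Adjugate sums and unsupported sets}

Write $e_j(Q)$ for the $j$th elementary symmetric function of the eigenvalues
of $Q$. It equals the sum of the principal $j\times j$ minors.

\begin{lemma}[Adjugate sum]
\label{lem:adj}
If $Q\in\R^{m\times m}$ is symmetric and $Qx=0$, then for every $y\in\R^m$,
\[
 \sum_{|T|=k}x_T^\top\adj(Q_T)\,y_T=e_{k-1}(Q)\,x^\top y .
\]
\end{lemma}

\begin{proof}
Assume $x\ne0$. By the determinant lemma, the left side is
$e_k(Q+xy^\top)-e_k(Q)$. The vector $x$ is an eigenvector of $Q+xy^\top$ with
eigenvalue $y^\top x$, and $Q+xy^\top$ agrees with $Q$ on $\R^m/\R x$. So the
perturbation replaces one zero eigenvalue by $y^\top x$ and leaves the others
unchanged.
\end{proof}

We apply this lemma to a deformation of $P$. For $t>0$, put
\begin{equation}
 Q=P+(t-1)ZZ^\top=N\diag(tI_h,I_{n-h})N^\top,\qquad
 D_T(t)=I_h+(t-1)\Theta_T .
 \label{eq:Q}
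\end{equation}
Then $QA=0$ and $e_j(Q)=\sum_i\binom hi\binom{n-h}{j-i}t^i$.
By~\eqref{eq:theta}, the polynomial $\det D_T(t)$ has nonnegative
coefficients. They sum to one, and the coefficient of $t^h$ is
$\det\Theta_T$.

\begin{lemma}[Unsupported sets]
\label{lem:unsupported}
If $|T|=k$ and $\det P_T=0$, then
\[
 \det Q_T=0,\qquad \adj(Q_T)Z_T=0,\qquad
 \adj(Q_T)=\det D_T(t)\,\adj(P_T).
\]
The matrix $B_T=\binom nk^{-1}A_T^\top\adj(P_T)A_T$ is positive semidefinite.
It satisfies $u^\top B_Tu>0$ exactly when $\rank N_T=k-1$ and
$A_Tu\notin\range N_T$.
\end{lemma}

\begin{proof}
Both $Q_T$ and $P_T$ have kernel $(\range N_T)^\perp$. If $\rank N_T\le k-2$,
both adjugates vanish. Otherwise each adjugate is the projection onto this
one-dimensional kernel, multiplied by the product of the nonzero eigenvalues.
The projection annihilates $Z_T$. Write $N_T=LO$, where $O$ has $k-1$
orthonormal rows, so that $O^\top O=\Pi_T$. The two products are
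\[
 \det(L^\top L)\det\bigl(O\diag(tI_h,I_{n-h})O^\top\bigr)
 \quad\text{and}\quad\det(L^\top L).
\]
Their ratio is $\det D_T(t)$ by Sylvester's identity.
\end{proof}

\section{The erasure coupling and the self-normalized envelope}
\label{sec:coupling}

Fix a residual frame $Z$ with $h$ columns. For each supported $S$, fix a
spectral decomposition $\Theta_T=\sum_{a=1}^h\theta_aw_aw_a^\top$. Given $S$,
let $\eta_1,\ldots,\eta_h$ be independent Bernoulli variables with means
$\theta_a$. Define
\[
 \kappa=\sum_a\eta_a,\qquad
 \tF=\sum_{a:\,\theta_a>0}\frac{\eta_a}{\theta_a}\,F_Sw_aw_a^\top .
\]
Since $F_S$ vanishes on $\ker\Theta_T$, the construction gives
\begin{equation}
 \E[\tF\mid S]=F_S,\qquad
 \E[\tF\tF^\top\mid S]=F_S\Theta_T^+F_S^\top,\qquad
 \rank\tF\le\kappa .
 \label{eq:lift}
\end{equation}

\begin{theorem}[Hypergeometric erasure coupling]
\label{thm:coupling}
For every full-column-rank design, every $d\le s<m$, and every residual
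frame,
\begin{equation}
 \PP(\kappa=i)=\frac{\binom hi\binom{n-h}{k-i}}{\binom nk},\qquad
 \E[\tF\mid\kappa]=0,\qquad
 \E[\tF\tF^\top\mid\kappa]\preceq\frac{\kappa}{h-\kappa+1}\,I_d .
 \label{eq:coupling}
\end{equation}
Furthermore,
\begin{equation}
 \boxed{\quad\M(Z)\preceq\E\bigl[F_S\Theta_T^+F_S^\top\bigr]
 \preceq\Lambda_hI_d.\quad}
 \label{eq:self}
\end{equation}
The deficit is the following sum of positive semidefinite terms:
\begin{equation}
\begin{split}
 \Lambda_hI_d-\M(Z)
 ={}&\E\bigl[F_S(\Theta_T^+-I_h)F_S^\top\bigr]
   +\E\bigl[(1-\det\Theta_T)\,\Omega_S\bigr]\\
 &+\sum_{T\ \mathrm{unsupported}}(1-\det\Theta_T)\,B_T .
\end{split}
\label{eq:deficit}
\end{equation}
\end{theorem}

\begin{proof}
Fix $t>0$ and a supported $S$. Put $f_a=F_Sw_a$ and
$\delta_a=1+(t-1)\theta_a$, so that $\det D_T=\prod_a\delta_a$. Sums over $a$
below are restricted to $\theta_a>0$. The determinant lemma, Woodbury's
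formula, and~\eqref{eq:block} give
\begin{align*}
 \det Q_T&=\det P_T\,\det D_T,\\
 A_T^\top Q_T^{-1}Z_T&=-F_SD_T^{-1}=-\sum_a\frac{f_aw_a^\top}{\delta_a},\\
 A_T^\top Q_T^{-1}A_T&=K_S^{-1}-I_d-(t-1)F_SD_T^{-1}F_S^\top
 =\Omega_S+\sum_a\frac{f_af_a^\top}{\theta_a\delta_a}.
\end{align*}
The last step uses $1/\theta_a-(t-1)/\delta_a=1/(\theta_a\delta_a)$.
Independence gives
\[
 \E[t^\kappa\mid S]=\det D_T,\qquad
 \E[t^{\kappa-1}\eta_a\mid S]=\frac{\theta_a}{\delta_a}\det D_T .
\]
Since $\PP(S)=\det P_T/\binom nk$, we obtain
\begin{align*}
 \textstyle\binom nk\PP(S)\,\E[t^\kappa\mid S]&=\det Q_T,\\
 \textstyle\binom nk\PP(S)\,\E[t^{\kappa-1}\tF\mid S]
   &=-A_T^\top\adj(Q_T)Z_T,\\
 \textstyle\binom nk\PP(S)\,
   \E[t^{\kappa-1}\tF\tF^\top+t^\kappa\Omega_S\mid S]
   &=A_T^\top\adj(Q_T)A_T .
\end{align*}

Sum these over supported sets. By Lemma~\ref{lem:unsupported}, unsupported
sets would add nothing to the first two right sides. The first sum is
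therefore $e_k(Q)$, which gives the law of $\kappa$. The second is zero by
Lemma~\ref{lem:adj}, because $A^\top Z=0$. As $\tF=0$ on $\{\kappa=0\}$,
comparing coefficients gives $\E[\tF\mid\kappa]=0$. For the third sum, the
same two lemmas give
\begin{equation}
 \E[t^{\kappa-1}\tF\tF^\top]+\E[t^\kappa\Omega_S]
 +\sum_{T\ \mathrm{unsupported}}\det D_T(t)\,B_T
 =\sum_{i=0}^h\frac{\binom hi\binom{n-h}{k-1-i}}{\binom nk}\,t^i\,I_d .
 \label{eq:generating}
\end{equation}

Each term on the left is a polynomial in $t$ with positive semidefinite
coefficients. For $1\le i\le h$, the coefficient of $t^{i-1}$ yields
\[
 \E[\tF\tF^\top;\kappa=i]\preceq
 \frac{\binom h{i-1}\binom{n-h}{k-i}}{\binom nk}I_d
 =\frac{i}{h-i+1}\,\PP(\kappa=i)\,I_d .
\]
This completes~\eqref{eq:coupling}.

Now add the coefficients of $t^0,\ldots,t^{h-1}$ in~\eqref{eq:generating}. By
Vandermonde's identity and~\eqref{eq:alpha}, the right side contributes
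\[
 \frac{\binom n{k-1}-\binom{n-h}{k-1-h}}{\binom nk}\,I_d=\Lambda_hI_d .
\]
The first term on the left has degree below $h$, so it contributes
$\E[\tF\tF^\top]=\E[F_S\Theta_T^+F_S^\top]$. In the other two terms,
$\det D_T(t)$ contributes $1-\det\Theta_T$. This proves~\eqref{eq:deficit}
and the second inequality in~\eqref{eq:self}. The first follows from
$F_S(\Theta_T^+-I_h)F_S^\top=\sum_a(\theta_a^{-1}-1)f_af_a^\top\succeq0$.
\end{proof}

The constants have a concrete meaning. Take $d+h$ rows in general position,
meaning that any $d$ of them are independent, and add $n-h$ zero rows. Let
$Z$ span the residuals supported on the nonzero rows. Then $\kappa$ counts
the omitted nonzero rows, and $\kappa/(h-\kappa+1)$ is the inverse-Gram
excess of~\cite{dw} for that smaller pool. The theorem says that no choice of
the other $n-h$ rows, and no choice of frame, is worse.

\section{Attainable spectra and the sharp multi-output ceiling}
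\label{sec:spectra}

\subsection{The majorization law}

Let $\cP$ be the set of nonnegative vectors weakly majorized by
$(\alpha_1,\ldots,\alpha_n)$:
\[
 \cP=\Bigl\{\lambda\in\R_{\ge0}^n:\
 \sum_{j\in J}\lambda_j\le\Lambda_{|J|}
 \text{ for every nonempty }J\subseteq[n]\Bigr\}.
\]
List the singular values of a residual matrix $E$ as
$\sigma_1\ge\cdots\ge\sigma_n\ge0$, padding with zeros, and put
$\sigma_{n+1}=0$.

\begin{theorem}[Spectral covariance ceiling]
\label{thm:ceiling}
For every full-column-rank design and every $d\le s<m$, the eigenvalue list
of every response form lies in $\cP$. Every residual matrix satisfies
\begin{equation}
 \boxed{\quad\M(E)\preceq\Bigl(\sum_{j=1}^n\alpha_j\sigma_j^2\Bigr)I_d.\quad}
 \label{eq:ceiling}
\end{equation}
\end{theorem}

\begin{proof}
If $\zeta_1,\ldots,\zeta_h$ are orthonormal eigenvectors of $H_\Xi$, then
$Z=N[\zeta_1\cdots\zeta_h]$ is a residual frame. The corresponding
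eigenvalues sum to $\tr(\Xi\M(Z))$, which is at most $\Lambda_h$
by~\eqref{eq:self}.

For~\eqref{eq:ceiling}, extend the left singular vectors of $E$ with nonzero
singular value to an orthonormal basis of $\ker A^\top$. Let $Z^{(h)}$
consist of the first $h$ basis vectors. Linearity in $EE^\top$ and summation
by parts give
\begin{equation}
 \Bigl(\sum_j\alpha_j\sigma_j^2\Bigr)I_d-\M(E)
 =\sum_{h=1}^n(\sigma_h^2-\sigma_{h+1}^2)
   \bigl(\Lambda_hI_d-\M(Z^{(h)})\bigr).
 \label{eq:abel}
\end{equation}
Every summand is positive semidefinite.
\end{proof}

For $d<s<m$ and $j\ge2$, we have $\alpha_j\le\alpha(k-1)/(n-1)$. Hence, for
$E\ne0$,
\[
 I_d-\frac{\M(E)}{\alpha\|E\|_F^2}\succeq
 \frac{s-d}{n-1}\Bigl(1-\frac{\sigma_1^2}{\|E\|_F^2}\Bigr)I_d .
\]
In \cite[Proposition~6.9]{rbs}, the last $I_d$ is replaced by the smaller
matrix $A^\top\diag(P_{ii})A$. Thus the multi-output gap persists at every
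leverage profile.

\subsection{An identity block above small rows}

For $b\in\R^n$, let $b^J$ be $b$ with the coordinates outside $J$ set to
zero. Define
\[
 \mathcal H(b)=\binom nr^{-1}
 \sum_{|J|=r+1,\ b^J\ne0}\frac{b^J(b^J)^\top}{\|b^J\|^2}.
\]

\begin{lemma}[Small-row limit]
\label{lem:limit}
Fix $R=[b_1\cdots b_d]\in\R^{n\times d}$. Consider the design and complement
basis
\[
 X_\varepsilon=\begin{bmatrix}I_d\\ \varepsilon R\end{bmatrix},\qquad
 N_\varepsilon=\begin{bmatrix}-\varepsilon R^\top\\ I_n\end{bmatrix}
 (I_n+\varepsilon^2RR^\top)^{-1/2}.
\]
For every $\zeta\in\R^n$, as $\varepsilon\downarrow0$,
\[
 \M(N_\varepsilon\zeta)\longrightarrow
 \diag\bigl(\zeta^\top\mathcal H(b_1)\zeta,\ldots,
            \zeta^\top\mathcal H(b_d)\zeta\bigr).
\]
Moreover, for $0\le l\le n$, as $\delta\downarrow0$,
\begin{equation}
 \mathcal H(\delta,\delta^2,\ldots,\delta^l,0,\ldots,0)
 \longrightarrow\diag(\alpha_1,\ldots,\alpha_l,0,\ldots,0).
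 \label{eq:scales}
\end{equation}
\end{lemma}

\begin{proof}
Use the response $N_\varepsilon\zeta$. Its full fit is zero, it converges to
$(0,\zeta)$, and $G\to I_d$. Suppose $S$ omits the top rows in
$D\subseteq[d]$ and keeps the bottom rows in $J\subseteq[n]$. Then
$|J|=r+|D|$. Dividing the columns in $D$ of the selected design by
$\varepsilon$ gives
\[
 \begin{bmatrix}I&0\\ \varepsilon R_{J,D^c}&R_{J,D}\end{bmatrix}.
\]
So $S$ is supported exactly when $R_{J,D}$ has full column rank, and in that
case the displayed matrix has a full-rank limit. The selected fit $w$
therefore satisfies
\[
 w_{D^c}\to0,\qquad \varepsilon w_D\to R_{J,D}^+\zeta_J,\qquad
 \varepsilon^{-2|D|}\,\PP(S)\to
 \binom nr^{-1}\det(R_{J,D}^\top R_{J,D}).
\]
It follows that $\PP(S)ww^\top\to0$ when $|D|=0$ or $|D|\ge2$. When
$D=\{a\}$, only the $(a,a)$ entry survives, with limit
$\binom nr^{-1}(\zeta^\top b_a^J)^2/\|b_a^J\|^2$. Summing over $S$ proves the
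first claim.

In~\eqref{eq:scales}, the term indexed by $J$ is absent if $\min J>l$.
Otherwise it tends to the projection onto coordinate $\min J$. Exactly
$\binom{n-j}{r}$ sets $J$ have minimum $j$. Now use~\eqref{eq:alpha}.
\end{proof}

\begin{theorem}[Converse to the majorization law]
\label{thm:converse}
Fix $1\le d\le s<m$. Let $\mathcal A\subseteq\R^n$ be the closure of the set
of eigenvalue lists of $H_\Xi$, in any order, over all designs and queries.
\begin{enumerate}
\item[(a)] For every prescribed $\sigma_1\ge\cdots\ge\sigma_n\ge0$, the right
side of~\eqref{eq:ceiling} is a limit of matrices $\M(E)$ in which $E$ has
these singular values.
\item[(b)] The convex hull of $\mathcal A$ is $\cP$. Every point of $\cP$ is
within Euclidean distance $(\sum_j\alpha_j^2/d)^{1/2}$ of $\mathcal A$.
\item[(c)] If $m<2d$, then $\mathcal A=\cP$.
\end{enumerate}
Rank-one queries suffice in (b) and (c).
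\end{theorem}

\begin{proof}
For (a), take every $b_a=(\delta,\ldots,\delta^n)$ and
$E=N_\varepsilon\diag(\sigma_j)$. Let $\varepsilon\downarrow0$ and then
$\delta\downarrow0$.

Let $\mathcal V$ be the set of all coordinate permutations of the vectors
$(\alpha_1,\ldots,\alpha_l,0,\ldots,0)$ with $0\le l\le n$. Then
$\mathcal V\subseteq\cP$. By summation by parts, a linear functional is
maximized on $\cP$ by placing $\alpha_1,\alpha_2,\ldots$ on its positive
coefficients in decreasing order. This is the greedy rule
of~\cite{edmonds}, and it shows that $\cP$ is the convex hull of
$\mathcal V$.

Take any $\lambda^{(1)},\ldots,\lambda^{(d)}\in\mathcal V$ and any
probability vector $p\in\R^d$. Permuting coordinates in~\eqref{eq:scales}
gives columns $b_a$ with $\mathcal H(b_a)\to\diag\lambda^{(a)}$. Put
$u_a=\sqrt{p_a}$. By Lemma~\ref{lem:limit}, the form $H_{uu^\top}$ has
iterated limit $\diag(\sum_ap_a\lambda^{(a)})$. So $\mathcal A$ contains
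every convex combination of $d$ points of $\mathcal V$.

Theorem~\ref{thm:ceiling} gives $\mathcal A\subseteq\cP$, and the first claim
of (b) follows. If $m<2d$, then $d\ge n+1$, and Carath\'eodory's theorem
gives (c). The distance bound is Maurey's sampling argument. Write
$\lambda\in\cP$ as the mean of a random element of $\mathcal V$. The average
of $d$ independent copies has mean squared distance at most
$\sum_j\alpha_j^2/d$ from $\lambda$.
\end{proof}

\subsection{Multi-output loss and low-rank reconstruction}

\begin{corollary}[Exact worst case for a given spectrum]
\label{cor:lowrank}
For every design and response matrix,
\[
 \E\|XW_S-Y\|_F^2\le\sum_{j=1}^n(1+d\alpha_j)\,\sigma_j(E)^2 .
\]
In particular, let $A$ consist of $d$ leading left singular vectors of $Y$,
and draw $S$ from its size-$s$ volume law. Then
\[
 \E\|Y-AA_S^+Y_S\|_F^2\le\sum_{j=1}^n(1+d\alpha_j)\,\sigma_{d+j}(Y)^2 .
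\]
In each inequality, the right side is the supremum of the left side over
instances with the given singular values.
\end{corollary}

\begin{proof}
By orthogonality, the expected loss is $\|E\|_F^2+\tr\M(E)$. Apply
Theorems~\ref{thm:ceiling} and~\ref{thm:converse}(a). In the second setting,
$\sigma_j(E)=\sigma_{d+j}(Y)$. For its sharpness, take
$Y=[A_\varepsilon\ N_\varepsilon]\diag(\sigma_1(Y),\ldots,\sigma_m(Y))$,
where $A_\varepsilon$ is the whitened design from part (a).
\end{proof}

At $s=d$, every $\alpha_j$ equals one, and we recover the factor $d+1$
\cite{dw,ck}. With oversampling, the extra weight $d\alpha_j$ on the $j$th
residual mode is at most $d\alpha^j$.

\section{Contact spaces of higher order}
\label{sec:contact}

Throughout this section, $d<s<m$, so $k\le n-1$. For a frame $Z$ with $h$
columns, define its \emph{contact space of order $h$} by
\[
 \cC(Z)=\ker\bigl(\Lambda_hI_d-\M(Z)\bigr).
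\]
By~\eqref{eq:self}, a query attains equality in the $h$th inequality
of~\eqref{eq:intro} exactly when its range lies in one such space.

As in~\cite{rbs}, let $V_D$ be the set of $v\in\R^d$ for which $Av$ is
supported on the row set $D$. We say that $Z$ \emph{splits the design} if
every $n_i$ lies in $\cZ$ or in $\cZ^\perp$. In that case $P$ is block
diagonal. After a rotation of the features, $A$ is then a direct sum of two
designs, and $Z$ spans the residual space of one of them.

\begin{theorem}[Classification of contact spaces]
\label{thm:contact}
Let $d<s<m$ and $1\le h\le m-s$. Put $C=\{i:n_i\in\cZ\}$. If $h=1$, or if $Z$
splits the design, then
\begin{equation}
 \boxed{\quad\cC(Z)=V_C\cap\bigcap_{|D|\le h}V_D^\perp.\quad}
 \label{eq:contact}
\end{equation}
In all other cases $\cC(Z)=\{0\}$. For every nonzero $u\in\cC(Z)$, the rows
$n_i$ with $(Au)_i\ne0$ span $\cZ$.
\end{theorem}

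\begin{proof}
Fix $u$ and put $x=Au$. Rank, independence, and circuits refer to the rows
$n_i$. A \emph{dependency} is a vector in $\ker N^\top=\range A$. Thus $x$ is
a dependency, and the dependencies supported on $D$ form the space $AV_D$.
The dependencies on any set are spanned by those on its circuits. In a set of
rank below $h$, every circuit has at most $h$ elements.

Call $T$ \emph{open} if $\cZ\not\subseteq\spn T$. An open set of rank at most
$n-2$ can be enlarged by one row so that its rank increases and it stays
open. Indeed, the rows span $\R^n$, so two of them give distinct enlargements
of $\spn T$. These meet in $\spn T$, and hence cannot both contain $\cZ$.

For independent $T$, let $g_T=N_T^\top P_T^{-1}x_T$. This is the unique
solution in $\spn T$ of $N_Tg=x_T$.

\emph{Step 1: an equality criterion.}
We claim that $u\in\cC(Z)$ exactly when both of the following hold:
\begin{enumerate}
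\item[(A)] $g_T\in\cZ$ for every open independent $k$-set $T$;
\item[(B)] $x_T\in\range N_T$ for every open $k$-set $T$ of rank $k-1$.
\end{enumerate}
By~\eqref{eq:theta}, sets that are not open contribute nothing
to~\eqref{eq:deficit}. For open sets, $1-\det\Theta_T>0$. If $T$ is open and
supported, its two terms vanish on $u$ exactly when their unweighted sum
does. By~\eqref{eq:block}, that sum is
\[
 u^\top(K_S^{-1}-I_d-F_SF_S^\top)u=\operatorname{dist}(g_T,\cZ)^2 .
\]
This gives (A). Lemma~\ref{lem:unsupported} gives (B) for the unsupported
sets. In Steps 2--4, assume that (A) and (B) hold.

\emph{Step 2: (A) holds for all smaller open independent sets.}
We use downward induction on the size. Let $T$ be open and independent, with
$|T|<k$. Put $\bar n_j=(I-\Pi_T)n_j$. Whenever $\bar n_j\ne0$,
\[
 g_{T\cup j}=g_T+(x_j-n_j^\top g_T)\frac{\bar n_j}{\|\bar n_j\|^2}.
\]
Also $\sum_j(x_j-n_j^\top g_T)\bar n_j=(I-\Pi_T)(N^\top x-g_T)=0$. So $g_T$
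is a convex combination of the $g_{T\cup j}$, with weights proportional to
$\|\bar n_j\|^2$. If all these enlargements are open, then $g_T\in\cZ$.

Otherwise, choose an enlargement $T\cup i$ that is not open and an
enlargement $T\cup j$ that is open. Their spans differ. By induction,
\[
 g_{T\cup j}\in\cZ\cap\spn{T\cup j}
 \subseteq\spn{T\cup i}\cap\spn{T\cup j}=\spn T .
\]
Uniqueness gives $g_T=g_{T\cup j}\in\cZ$.

\emph{Step 3: $u$ lies in the right side of~\eqref{eq:contact}.}
For $i\notin C$, the singleton $\{i\}$ is open and independent. Step 2 gives
$x_in_i\in\cZ$, so $x_i=0$. Thus $u\in V_C$.

A circuit $D$ with $|D|\le h$ has rank below $h$, so it is open. Enlarge it
to an open $k$-set of rank $k-1$. Then (B) gives $x_D\in\range N_D$, so $x$
is orthogonal to the dependency on $D$. Since $A$ is an isometry,
$u\perp V_D$ for every set $D$ with $|D|\le h$.

If $u\ne0$, the support of $x$ must have rank at least $h$. Otherwise $x$
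would be orthogonal to every dependency on its support, including itself. The
support is contained in $C$, so its rows span $\cZ$.

\emph{Step 4: higher contact forces a splitting.}
Let $h\ge2$ and $u\ne0$. Take $i$ with $x_i\ne0$ and any $j\notin C$. Step 3
gives $n_i\in\cZ$, and also $n_i\ne0$, because a zero row is a circuit of
size one. So $\{i,j\}$ is independent, and its span meets $\cZ$ in the line
$\R n_i$. It is therefore open. Since $k\ge h\ge2$, Steps 1 and 2 show that
$g_{\{i,j\}}$ is a nonzero multiple of $n_i$. But
$n_j^\top g_{\{i,j\}}=x_j=0$. Hence $n_j$ is orthogonal to all such $n_i$,
and these span $\cZ$. So $Z$ splits the design.

\emph{Step 5: sufficiency.}
Let $u$ lie in the right side of~\eqref{eq:contact}, and let $T$ be open.
Then $T\cap C$ has rank below $h$, so $x$ is orthogonal to every dependency
on it. Hence some $g\in\spn{T\cap C}\subseteq\cZ$ satisfies
$n_i^\top g=x_i$ for all $i\in T\cap C$. For $j\in T\setminus C$, we have
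$x_j=0$. We also have $n_j^\top g=0$: if $h=1$ then $g=0$, and if $Z$ splits
the design then $n_j\perp\cZ$. Thus $N_Tg=x_T$ with $g\in\cZ\cap\spn T$,
which proves (A) and (B).
\end{proof}

The description does not involve $s$, apart from the restrictions $d<s$ and
$h\le m-s$. If $h=1$ and no single row deletion lowers the rank of $A$, then
\eqref{eq:contact} reduces to $V_C$. This is the classification
in~\cite{rbs}. The intersection in~\eqref{eq:contact} extends it to designs
with coloops.

\begin{corollary}[Orthogonality across orders]
\label{cor:orthogonal}
On a fixed design, contact spaces of orders at most $m-s$ are mutually
orthogonal whenever their frames have different ranges.
\end{corollary}

\begin{proof}
Use one complement basis for both frames, and let $\cZ\ne\cZ'$ be the
corresponding subspaces of $\R^n$, of dimensions $h\le h'$. Take contact
vectors $u,u'$ and put $x=Au$, $x'=Au'$. By~\eqref{eq:contact}, $x'$ is
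orthogonal to every dependency whose support has rank below $h'$. If $h<h'$,
then $x$ is such a dependency.

If $h=h'=1$, the supports of $x$ and $x'$ lie on nonzero rows in different
lines, so they are disjoint. If $h=h'\ge2$ and $u'\ne0$, the second frame
splits the design. The restriction of $x$ to $C'=\{i:n_i\in\cZ'\}$ is then a
dependency. Its rows lie in $\cZ\cap\cZ'$, which has dimension below $h'$.
Since $x'$ is supported on $C'$, we get $x^\top x'=0$.
\end{proof}

\begin{corollary}[Attainment requires a flat spectrum]
\label{cor:flat}
Let $d<s<m$, and prescribe a nonzero residual spectrum of rank at most $m-s$.
Some instance attains~\eqref{eq:ceiling} in a nonzero direction if and only
if the nonzero singular values are equal.
\end{corollary}

\begin{proof}
By~\eqref{eq:abel}, an attaining direction $u$ lies in $\cC(Z^{(h)})$ for
every $h$ with $\sigma_h>\sigma_{h+1}$. By the last claim of
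Theorem~\ref{thm:contact}, $u$ determines $h$. So there is only one such $h$.

Conversely, take $d+h$ rows in general position and $n-h$ zero rows. The
frame supported on the nonzero rows splits the design. Here $V_C=\R^d$, and
$V_D=\{0\}$ for $|D|\le h$. Hence $\cC(Z)=\R^d$.
\end{proof}

The rotation family in \cite[Section~7.3]{rbs} provides a check. For rotation
parameter in $(0,1)$, it is a direct sum of two $4\times2$ designs in general
position, and it has no contact of order one. Theorem~\ref{thm:contact} says
that each block is a contact space of order two at $s=5$ and $s=6$. Summing
the covariance formula given there over two orthonormal residuals of one
block gives $\frac54I_2$ and $\frac23I_2$. The corresponding values of
$\Lambda_2$ are $\frac34+\frac12$ and $\frac12+\frac16$.

\section{Consequences for convex losses}
\label{sec:convex}

Now take one unit residual $z$, so that $h=1$ and $F_S\in\R^d$.
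Theorem~\ref{thm:coupling} says that $F_S$ is a conditional mean of a vector
that vanishes outside an event of probability $\alpha$. On that event, the
vector is centered and has covariance at most $I_d$.

For a convex function $\phi:\R^q\to\R$, let $\bar\phi$ be the supremum of
$\E\phi(\xi)$ over finitely supported $\xi$ with $\E\xi=0$ and
$\E\xi\xi^\top=I_q$. It may be infinite.

\begin{theorem}[Convex ceiling and minimaxity among unbiased laws]
\label{thm:convex}
Let $d\le s<m$, let $U\in\R^{d\times q}$ have orthonormal columns, and let
$\phi$ be convex. Under volume sampling, every design and unit residual
satisfy
\begin{equation}
 \boxed{\quad\E\,\phi(U^\top F_S)\le(1-\alpha)\phi(0)+\alpha\bar\phi.\quad}
 \label{eq:convex}
\end{equation}
Suppose $d\ge\binom{q+2}2$, and let $c$ be any number below the right side.
Then there are a design and a unit residual on which every law on full-rank
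$s$-sets with $\E F_S=0$ has $\E\,\phi(U^\top F_S)>c$.
\end{theorem}

\begin{proof}
By~\eqref{eq:lift} and Jensen's inequality,
$\E\phi(U^\top F_S)\le\E\phi(U^\top\tF)$. On $\{\kappa=0\}$, which has
probability $1-\alpha$, we have $\tF=0$. On $\{\kappa=1\}$, the vector
$U^\top\tF$ is finitely supported and centered, with covariance at most
$I_q$. Add an independent, finitely supported, centered vector to make the
covariance $I_q$. This cannot decrease the mean of $\phi$, which
proves~\eqref{eq:convex}.

For the converse, choose an admissible $\xi$ with
$(1-\alpha)\phi(0)+\alpha\E\phi(\xi)>c$. Maximizing $\E\phi$ over the masses
on its support is a linear program with $\binom{q+2}2$ equality constraints.
So we may assume that $\xi$ has at most $d$ atoms. Repeating atoms if needed,
list them as $\xi_1,\ldots,\xi_d$ with masses $p_i>0$.

Fix $c_0\in(0,1)$ and put $c_i=(1-c_0)p_i$. The $(d+1)\times q$ matrix with
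rows $0$ and $-\sqrt{p_i}\,\xi_i^\top$ has orthonormal columns. They are
orthogonal to the unit vector $(\sqrt{c_0},\ldots,\sqrt{c_d})$. Complete them
to an orthonormal basis of its orthogonal complement. After a rotation of
$\R^d$, the rows $a_0^\top,\ldots,a_d^\top$ of this basis satisfy
$U^\top a_0=0$ and $U^\top a_i=-\sqrt{p_i}\,\xi_i$. Put
$f_i=-a_i/\sqrt{c_i}$. Up to scale, the only linear relation among
$f_0,\ldots,f_d$ is $\sum_ic_if_i=0$.

Form a pool from the feature--response pairs $(a_i,\sqrt{c_i})$ for
$1\le i\le d$, together with $n$ copies of $(a_0,\sqrt{c_0})/\sqrt n$. The
design is whitened, and the response is a unit residual. A full-rank $s$-set
omits at most one of the first $d$ rows. If it omits row $i$, its fit is
$f_i$, since $a_j^\top f_i=\sqrt{c_j}$ for all $j\ne i$. If it omits none,
then $K_S=I_d-\alpha a_0a_0^\top$ and
$A_S^\top z_S=-\alpha\sqrt{c_0}\,a_0$. Its fit is then $\tau f_0$, where
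\[
 \tau=\frac{\alpha c_0}{1-\alpha(1-c_0)}.
\]

Let a law give these events probabilities $\pi_1,\ldots,\pi_d$ and $\pi_0$.
If $\E F_S=0$, then for some $\mu$ we have $\pi_i=\mu c_i$ for $i\ge1$ and
$\pi_0\tau=\mu c_0$. These probabilities sum to $\mu/\alpha$, so
$\mu=\alpha$. Every such law therefore has
\[
 \E\,\phi(U^\top F_S)=\bigl(1-\alpha(1-c_0)\bigr)\phi(0)
 +\alpha(1-c_0)\,\E\,\phi\bigl(\xi/\sqrt{1-c_0}\bigr).
\]
This exceeds $c$ when $c_0$ is small.
\end{proof}

Volume sampling is itself unbiased. Thus for $d\ge3$, it is minimax among
unbiased subset laws for all convex losses of a scalar query at once.

\begin{corollary}[Low moments and failure probability]
\label{cor:tail}
For every unit $u\in\R^d$ and $1\le p\le2$,
\[
 \E|u^\top F_S|^p\le\alpha,\qquad \E\|F_S\|^p\le\alpha d^{p/2}.
\]
For a single response $y$ with optimal loss $L^*>0$, and every
$\varepsilon>0$,
\begin{equation}
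 \PP\bigl(\|XW_S-y\|^2\ge(1+\varepsilon)L^*\bigr)
 \le\alpha\min\Bigl\{\frac d\varepsilon,\sqrt{\frac d\varepsilon}\Bigr\}.
 \label{eq:tail}
\end{equation}
\end{corollary}

\begin{proof}
For $\phi=\|\cdot\|^p$ on $\R^q$, Jensen's inequality gives
$\bar\phi\le q^{p/2}$. Apply~\eqref{eq:convex} with $q=1$ and with $q=d$. The
loss ratio is $1+\|F_S\|^2$, so Markov's inequality at $p=2$ and $p=1$
gives~\eqref{eq:tail}.
\end{proof}

For $\varepsilon\le d$ and a fixed failure probability, one may therefore
omit a fraction of order $\sqrt{\varepsilon/d}$ of the redundant rows. The
covariance ceiling alone permits only a fraction of order $\varepsilon/d$.

The square root cannot be improved. Let $b\le n$ divide $d$. Take a direct
sum of $b$ whitened regular simplices, each with $d/b+1$ rows, and add $n-b$
zero rows. Spread the residual equally over the simplices. The omitted set
takes one row from each of $k$ uniformly chosen groups, out of the $b$
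simplices and the $n-b$ zero rows. Each simplex that loses a row adds $d/b^2$
to $\|F_S\|^2$. At $\varepsilon=d/b^2$, the left side of~\eqref{eq:tail} is
thus at least $1-(1-\alpha)^b$, while the right side is $\alpha b$. The case
$b=1$ attains the bound on $\E\|F_S\|^p$ for every $p\in[1,2]$.

\section{Discussion}

The single-response ceiling and the inverse-Gram bound are the two ends of
one sequence of inequalities. Each member says that, for $h$ residual
directions, a pool with $h$ redundant rows padded by zeros is the worst case.
Rows of separated scales approach all these worst cases simultaneously. Exact
attainment is more rigid: a coefficient direction can be in contact at only
one order up to $m-s$, and above order one it must belong to a direct
summand.

Some limits remain. For $m\ge2d$, we have determined the convex hull of the
attainable spectra and an approximation to the set, but not the set itself.
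The contact theorem does not cover $h>m-s$. The convex ceiling is proved
sharp for general losses only when $d\ge\binom{q+2}2$. The minimax statement
concerns one response, unweighted fits, and unbiased laws. For several
outputs, we prove sharpness for volume sampling only.

\end{document}
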